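# Point convergence of distributed dual averaging at the optimal stepsize, and its failure under double averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed subgradient methods attain their best worst-case rate with stepsizes of order $1/\sqrt t$, but their test points are usually shown to approach a single solution only under square summable stepsizes. In this work, we first consider nonsmooth convex problems with coupled costs in finite dimension, and prove that ordinary dual averaging with its standard weights $\gamma\sqrt t$ has both properties. For every $\gamma>0$, the test points of every agent converge to the solution that minimizes the prox-function, and their objective error is $O(1/\sqrt t)$ without any averaging. No smoothness, growth or uniqueness assumption is needed. The result covers Euclidean, entropic and $l_p$ prox-functions on polyhedra, and a projected variant covers every closed convex set. We then show that double averaging, which was introduced to obtain a convergent sequence of test points, can destroy point convergence. It oscillates forever on a convex Lipschitz function of three variables that is differentiable at every test point. Finally, for problems with coupled constraints, we prove that the local prices converge to the multiplier of least norm, and we determine the exact leading terms of the constraint violation and the primal objective error.

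## 1 Introduction

This work studies networks of agents that jointly minimize a nonsmooth convex function, and asks whether the points at which they evaluate their subgradients settle down. These *test points* are often implemented while the algorithm runs, for instance as set points or as resource prices. A small objective error is then not enough, since the test points may keep moving along the solution set.

For *problems with coupled costs*, two standard approaches are the projected subgradient method [5] and the distributed version [3] of Nesterov's dual averaging [2]. With stepsizes of order $1/\sqrt t$, dual averaging has objective error $O(1/\sqrt t)$ at the running average of its test points. Liu, Li and Shi [1] argued that stability calls for a convergent sequence of test points. They proposed the method ${\rm DSA_2}$, based on the double averaging of Nesterov and Shikhman [4], and proved the rate $O(1/\sqrt t)$ at the test points themselves.

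There are two meanings of convergence here. The first is *convergence of the objective values*, which is what [1,4] establish. For the subgradient method, the dimension-free last-iterate bound contains a logarithm [6], also over networks [8], and no horizon-free stepsize sequence attains $O(1/\sqrt t)$ [7]. Beretta, Cesari, Colomboni and Paudice [9] recently showed that the logarithm can be removed in fixed dimension for the centralized Euclidean method.

The second meaning is *point convergence*, that is, convergence to one solution. The standard proofs, including that of [5], assume square summable stepsizes $\alpha_t$. This forces $\sum_{k\le t}\alpha_k=o(\sqrt t)$ and sacrifices the optimal worst-case rate. Iterative regularization [10] also gives point convergence, but its conditions exclude the weights $\gamma\sqrt t$. Point convergence at fast rates is known for smooth problems [11,12]. For standard dual averaging on nonsmooth problems, the iterates are known to be bounded [2]. To our knowledge, their convergence has not been established, even for one agent.

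The same distinction arises for *problems with coupled constraints*, where the test points are prices. Convergence of the prices is proved in [13] for square summable stepsizes, while [1,14] give upper bounds on objective errors and constraint violation.

This paper makes three contributions.

- We prove that the test points of distributed dual averaging with weights $\gamma\sqrt t$ converge, and we identify the limit (Theorem 2). The limit does not depend on $\gamma$, the network or the choice of subgradients. The test points also have objective error $O(1/\sqrt t)$, with a constant that depends on the dimension (Theorem 1). A projected variant has both properties on every closed convex set (Corollary 1).
- We prove that ${\rm DSA_2}$ and the centralized method of [4] can fail to converge to a point (Theorem 3). This does not contradict the theorems of [1,4], which concern objective values. Table 1 summarizes the comparison.
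- For dual decomposition, we prove convergence of the prices and compute the limits of the constraint violation and the primal error, both scaled by $\sqrt t$ (Theorem 4).

**Table 1.** Guarantees for nonsmooth convex objectives.

| Method | Stepsize | Objective error | Point convergence |
|---|---|---|---|
| Projected subgradient [5] | square summable | slower than $1/\sqrt t$ in the worst case | yes |
| Dual averaging [2,3] | order $1/\sqrt t$ | ergodic $O(1/\sqrt t)$ | not established |
| Double averaging [1,4] | order $1/\sqrt t$ | non-ergodic $O(1/\sqrt t)$, dimension-free | **can fail** |
| Dual averaging, this work | order $1/\sqrt t$ | **non-ergodic** $O(1/\sqrt t)$, dimension-dependent | **yes, with known limit** |

*Notation*: $\|\cdot\|$ is a norm on $\mathbb R^m$ and $\|\cdot\|_*$ is its dual. We write $x(j)$ for the $j$th entry of $x$, and $x_+$ for the entrywise positive part. The Euclidean projection onto $\mathcal X$ is $\mathcal P_{\mathcal X}$, and $\sigma_2(P)$ is the second largest singular value of $P$.

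## 2 Problem Statement and Preliminaries

### 2.1 Problem statement

A network of $n$ agents solves
$$\min_{x\in\mathcal X} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where $\mathcal X\subseteq\mathbb R^m$ is closed and convex and only agent $i$ knows $f_i$. The solution set $\mathcal X^*$ is assumed nonempty, and $f^*$ is the optimal value. A subgradient of $f_i$ at $x$ is a vector $g$ with $f_i(x')\ge f_i(x)+\langle g,x'-x\rangle$ for all $x'\in\mathcal X$.

**Assumption 1.** Each $f_i$ is convex and $L$-Lipschitz on $\mathcal X$. The subgradients used by the agents satisfy $\|g\|_*\le L$ and are otherwise arbitrary.

**Assumption 2.** The weight matrix $P=[p_{ij}]$ is doubly stochastic, $p_{ij}=0$ unless $i=j$ or $i$ and $j$ are neighbors, and $\sigma_2(P)<1$.

### 2.2 Prox-functions

**Assumption 3.** The prox-function $d$ is continuous, nonnegative and $1$-strongly convex on $\mathcal X$ with respect to $\|\cdot\|$.

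We set $d=+\infty$ outside $\mathcal X$. Let
$$x^\dagger=\arg\min_{x\in\mathcal X^*}d(x),$$
and let $R^2\ge d(x^\dagger)$. Fix $\gamma>0$, put $\gamma_t=\gamma\sqrt t$ for $t\ge1$ and $\gamma_0=\gamma$, and define
$$\pi_t(z)=\arg\min_{x\in\mathcal X}\{\langle z,x\rangle+\gamma_td(x)\}.\tag{2}$$
This map satisfies $\|\pi_t(z)-\pi_t(z')\|\le\|z-z'\|_*/\gamma_t$ [2, Lemma 1].

We need one further property of $\mathcal X$ and $d$. It does not involve the objective. Given a finite set $\mathcal A\subset\mathbb R^m$, call two vectors $u,v$ *conformal* if $\langle a,u\rangle\langle a,v\rangle\ge0$ for all $a\in\mathcal A$.

**Assumption 4.** There is a finite set $\mathcal A$ such that, for all $x$ and all conformal $u,v$,
$$d(x+u)+d(x+v)\le d(x)+d(x+u+v).\tag{3}$$

**Lemma 1.** *Let $\mathcal X$ be a polyhedron, possibly $\mathbb R^m$, and let Assumption 3 hold. Then Assumption 4 holds in each of the following cases.*

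1. *On $\mathcal X$, $d$ is a finite sum of terms $\phi_j(\langle a_j,x\rangle)$ with $\phi_j$ convex. This includes quadratic functions and the entropy.*
2. *$d$ has a Lipschitz gradient on $\mathcal X$.*
3. *On $\mathcal X$, $d$ is a multiple of $\|x\|_p^2$ with $1<p\le2$.*

*Proof.* Put the normals of the inequalities defining $\mathcal X$ into $\mathcal A$. We may assume that $x$ and $x+u+v$ lie in $\mathcal X$. By conformality, the whole parallelogram $x+[0,1]u+[0,1]v$ then lies in $\mathcal X$. In case 1, add the $a_j$ to $\mathcal A$. Then (3) holds term by term, by convexity in one variable.

For the other cases, fix $\theta>0$. The pairs of Euclidean unit vectors with $\|u-v\|_2\ge\theta$ form a compact set, which is covered by the open sets $\{\langle a,u\rangle\langle a,v\rangle<0\}$. We can therefore enlarge $\mathcal A$ so that conformal unit vectors are within distance $\theta$.

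In case 2, let $\mu$ and $M$ be the Euclidean strong convexity and smoothness constants. For $x'\in x+[0,1]u$,
$$\langle\nabla d(x'+v)-\nabla d(x'),u\rangle\ge(\mu-M\theta)\|u\|_2\|v\|_2.$$
Take $\theta\le\mu/M$ and integrate over $x'$.

In case 3, add the coordinate vectors to $\mathcal A$, and let $N(x)=\big(\sum_j(x(j)^2+\epsilon)^{p/2}\big)^{1/p}$. The Hessian of $N^2/2$ is a diagonal matrix with entries at least $p-1$, plus $(2-p)\nabla N\nabla N^{\rm T}$, where $\|\nabla N\|_\infty\le1$. On conformal unit vectors, this bilinear form is at least $(p-1)(1-\theta^2/2)-m\theta^2/4$, which is positive for small $\theta$. Integrate over the parallelogram and let $\epsilon\to0$. ∎

## 3 Distributed Algorithms with Single and Double Averaging

### 3.1 The algorithms

**Algorithm 1** (distributed dual averaging [3]). Set $z_{i,0}=0$ and $x_{i,1}=\pi_0(0)$. For $t\ge1$, agent $i$ takes a subgradient $g_{i,t}$ of $f_i$ at $x_{i,t}$ and computes
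$$z_{i,t}=\sum_jp_{ij}z_{j,t-1}+g_{i,t},\qquad x_{i,t+1}=\pi_t(z_{i,t}).\tag{4}$$

Up to a shift of the time index, ${\rm DSA_2}$ uses the same update of $z_{i,t}$ and replaces the second equation by
$$x_{i,t+1}=\frac{t\,x_{i,t}+\pi_t(z_{i,t})}{t+1}.\tag{5}$$

For an arbitrary closed convex set, translated so that $0\in\mathcal X$, we also consider the Euclidean iteration
$$x_{i,t+1}=\mathcal P_{\mathcal X}\Big[\sqrt{\tfrac{t-1}{t}}\sum_jp_{ij}x_{j,t}-\frac{g_{i,t}}{\gamma\sqrt t}\Big],\qquad x_{i,1}=0.\tag{6}$$
This is the distributed projected subgradient method with the stabilizing factor of [15]. For $\mathcal X=\mathbb R^m$ it coincides with (4).

As in [1,3], we introduce the auxiliary sequences
$$g_t=\frac1n\sum_ig_{i,t},\qquad z_t=\sum_{k=1}^tg_k,\qquad y_{t+1}=\pi_t(z_t),\tag{7}$$
with $z_0=0$. The network enters the analysis only through the tracking condition
$$\|x_{i,t}-y_t\|\le\frac{\kappa}{\sqrt t}\quad\text{for all } i,t.\tag{8}$$

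**Lemma 2** ([1,3]). *Under Assumptions 1–3, the first recursion in (4) gives $\|z_{i,t}-z_t\|_*\le\sqrt nL/(1-\sigma_2(P))$. Hence Algorithm 1 satisfies (8) with $\kappa=\sqrt{2n}\,L/(\gamma(1-\sigma_2(P)))$.*

*Proof.* We have $z_{i,t}-z_t=\sum_{k\le t}\sum_j\big((P^{t-k})_{ij}-\frac1n\big)g_{j,k}$, and $\sum_j|(P^{l})_{ij}-\frac1n|\le\sqrt n\,\sigma_2(P)^l$. The second claim follows from the Lipschitz property of $\pi_{t-1}$ and from $\gamma_{t-1}\ge\gamma\sqrt{t/2}$. ∎

### 3.2 Relation to existing results

For one agent, $\mathcal X=\mathbb R^m$ and $d=\frac12\|\cdot\|_2^2$, Algorithm 1 reads
$$x_{t+1}=x_t-\alpha_t(g_t+\mu_tx_t),\qquad\alpha_t=1/\gamma_t,\quad\mu_t=\gamma_t-\gamma_{t-1}.$$
This is a subgradient step with vanishing Tikhonov regularization. The classical analysis [10] requires $\alpha_t/\mu_t\to0$, so that the regularization dominates the discretization error $\alpha_t\|g_t\|^2$. Here $\alpha_t/\mu_t\to2/\gamma^2$, and $g_t$ need not vanish because it can keep jumping at a kink.

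We show that these jumps lie asymptotically in a subspace along which $f$ grows linearly. We then compare the algorithm with dual averaging restricted to the orthogonal slice through $x^\dagger$, which does not see the jumps. The splitting resembles the $\mathcal{VU}$-decomposition [18], but it uses one face of the subdifferential. The comparison relies on the conformal decomposition technique of the proximity theorems in [16,17].

## 4 Convergence Properties Analysis

In Sections 4.1–4.3, unless stated otherwise, Assumptions 1, 3 and 4 hold. The points $x_{i,t}\in\mathcal X$ and their subgradients $g_{i,t}$ are *any* sequences that satisfy (7) and (8).

### 4.1 Basic convergence analysis

For a nonempty closed convex set $\mathcal Y\subseteq\mathcal X$, let $y^{\mathcal Y}_{t+1}$ minimize $\langle z_t,\cdot\rangle+\gamma_td$ over $\mathcal Y$. For $x\in\mathcal Y$, strong convexity gives
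$$V^{\mathcal Y}_t(x):=\langle z_t,x-y^{\mathcal Y}_{t+1}\rangle+\gamma_t\big(d(x)-d(y^{\mathcal Y}_{t+1})\big)\ge\frac{\gamma_t}{2}\|x-y^{\mathcal Y}_{t+1}\|^2.\tag{9}$$
We omit the superscript when $\mathcal Y=\mathcal X$. The next lemma is the usual dual averaging estimate [2], in a form that keeps the term $-d(y_{t+1}^{\mathcal Y})$.

**Lemma 3.** *For $x\in\mathcal Y$, $t\ge1$ and any vector $s$ orthogonal to $\mathcal Y-\mathcal Y$,*
$$V^{\mathcal Y}_t(x)-V^{\mathcal Y}_{t-1}(x)\le\langle g_t,x-y^{\mathcal Y}_t\rangle+(\gamma_t-\gamma_{t-1})\big(d(x)-d(y^{\mathcal Y}_{t+1})\big)+\frac{\|g_t-s\|_*^2}{2\gamma_{t-1}}.$$

*Proof.* By definition, the left side equals the first two terms on the right plus
$$\langle g_t-s,\,y^{\mathcal Y}_t-y^{\mathcal Y}_{t+1}\rangle-V^{\mathcal Y}_{t-1}(y^{\mathcal Y}_{t+1}).$$
Apply (9) and Young's inequality. ∎

Define the linear model and its error at $x^\dagger$ by
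$$\ell_t(x)=\frac1n\sum_i\big(f_i(x_{i,t})+\langle g_{i,t},x-x_{i,t}\rangle\big),\qquad e_t=f^*-\ell_t(x^\dagger).$$
Then $\ell_t\le f$ on $\mathcal X$, so $e_t\ge0$. By (8), $\ell_t(y_t)\ge f(y_t)-2\kappa L/\sqrt t$. Put $c_0=L^2/\gamma+2\kappa L$. Lemma 3 with $\mathcal Y=\mathcal X$ and $s=0$ gives
$$V_t(x)-V_{t-1}(x)\le\ell_t(x)-f(y_t)+\frac{\gamma d(x)+c_0}{\sqrt t}.\tag{10}$$
Summing and using $V_0(x)\le\gamma d(x)$, we obtain
$$V_t(x)+\sum_{k=1}^t\big(f(y_k)-\ell_k(x)\big)\le3(\gamma d(x)+c_0)\sqrt t.\tag{11}$$
In particular, with $c_1=3(\gamma R^2+c_0)$,
$$V_t(x^\dagger)+\sum_{k=1}^t\big(f(y_k)-f^*\big)+\sum_{k=1}^te_k\le c_1\sqrt t.\tag{12}$$
By (9), all $y_t$ lie within $\sqrt{2c_1/\gamma}$ of $x^\dagger$, and hence within twice that distance of $y_1$. Let $D$ be the maximum of $d$ over the points of $\mathcal X$ in this ball around $y_1$. Then $d(y_t)\le D$ for all $t$.

### 4.2 Non-ergodic convergence rate

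We compare iterates with earlier iterates, as in [6]. Finite dimension is used through a coloring argument of Erdős–Szekeres type. Let $J=2^{3^{|\mathcal A|}}$.

**Lemma 4.** *Let $q_0,\dots,q_J\in\mathcal X$ be distinct, let $\xi_j$ be a subgradient of $d$ at $q_j$, and put $B_j(x)=d(x)-d(q_j)-\langle\xi_j,x-q_j\rangle$. Then $B_l(q_i)>B_j(q_i)$ for some $i<j<l$.*

*Proof.* Color each pair $i<j$ by the signs, in $\{-,0,+\}$, of the numbers $\langle a,q_j-q_i\rangle$, $a\in\mathcal A$. Assign to each index the set of colors of the pairs that end there. There are at most $J$ such sets, so two indices $j<l$ receive the same set. Thus some pair $(i,j)$ has the same color as $(j,l)$.

Let $u=q_j-q_i$. For small $\tau>0$, the vectors $\tau u$ and $q_l-q_j-\tau u$ are conformal. By (3),
$$d(q_j)+d(q_l)\ge d(q_j+\tau u)+d(q_l-\tau u)\ge d(q_j)+d(q_l)+\tau\langle\xi_j-\xi_l,u\rangle.$$
Hence $\langle\xi_l-\xi_j,u\rangle\ge0$. The claim follows from the identity
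$$B_l(q_i)=B_j(q_i)+B_l(q_j)+\langle\xi_l-\xi_j,u\rangle$$
and from $B_l(q_j)>0$. ∎

**Theorem 1.** *There is a constant $C$, depending only on $\mathcal X$, $d$, the norm, $L$, $R$, $\gamma$ and $\kappa$, such that for all $i$ and $t$,*
$$f(y_t)-f^*\le\frac C{\sqrt t},\qquad f(x_{i,t})-f^*\le\frac C{\sqrt t}.$$

*Proof.* Let $c_2=\gamma D+c_0$. For every $k$, (10) gives
$$V_t(y_k)-V_{t-1}(y_k)\le f(y_k)-f(y_t)+c_2/\sqrt t.\tag{13}$$
Take $k=t$. Since $V_{t-1}(y_t)=0$, (9) yields $\|y_{t+1}-y_t\|^2\le2c_2/(\gamma t)$.

Fix $T$ and put $\eta=\sqrt{2/T}\,\max\{c_2,L\sqrt{2c_2/\gamma}\}$. For $t>T/2$, we have $|f(y_{t+1})-f(y_t)|\le\eta$ and $c_2/\sqrt t\le\eta$. By (12), some integer $s\in(T/2,T]$ satisfies $f(y_s)-f^*\le2c_1/\sqrt T$.

Suppose that $f(y_T)>f(y_s)+2J\eta$. For $0\le j\le J$, let $t_j$ be the last time in $[s,T]$ at which $f(y_t)\le f(y_s)+2j\eta$. Then $t_j<T$. Since each step changes $f$ by at most $\eta$,
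$$f(y_t)>f(y_s)+(2j-1)\eta\qquad\text{for } t_j\le t\le T.$$
So the $t_j$ increase strictly and the points $q_j=y_{t_j}$ are distinct. Moreover, for $i<j$ and $t_j\le t\le T$, we have $f(y_t)>f(q_i)+\eta$. Then (13) gives $V_t(q_i)\le V_{t-1}(q_i)$.

The vector $\xi_j=-z_{t_j-1}/\gamma_{t_j-1}$ is a subgradient of $d$ at $q_j$, and the corresponding $B_j$ equals $V_{t_j-1}/\gamma_{t_j-1}$. As $V_t\ge0$ and $\gamma_t$ is nondecreasing, $B_l(q_i)\le B_j(q_i)$ for all $i<j<l$. This contradicts Lemma 4.

Therefore $f(y_T)-f^*\le2c_1/\sqrt T+2J\eta$. The bound at $x_{i,T}$ follows from (8). ∎

**Remark 1.** The disappearance of the last-iterate logarithm in fixed dimension was found in [9] for the Euclidean subgradient method. Theorem 1 is a counterpart for dual averaging over networks. Its constant grows very quickly with $|\mathcal A|$, and thus with $m$, whereas the bound for ${\rm DSA_2}$ is dimension-free. Only the order in $t$ is used below.

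### 4.3 Convergence of the test points

We first find the subspace in which the subgradients jump.

**Lemma 5.** *There are a linear subspace $\mathcal W\subseteq\mathbb R^m$ and subgradients $s_{i,t}$ of $f_i$ at $x^\dagger$ with the following properties.*

1. *The mean $s_t=\frac1n\sum_is_{i,t}$ belongs to $\mathcal W$.*
2. *The numbers $\delta_t=\frac1n\sum_i\|g_{i,t}-s_{i,t}\|_*$ satisfy $\delta_t\le2L$ and $\sum_{k\le t}\delta_k=o(t)$.*
3. *For each $w\in\mathcal W$ there is a constant $C_w$ with $|\langle w,x-x^\dagger\rangle|\le C_w(f(x)-f^*)$ for all $x\in\mathcal X$.*

*Proof.* Let $\mathcal K\subset\mathbb R^{mn}$ consist of the tuples $\mathbf s=(s_1,\dots,s_n)$ in which $s_i$ is a subgradient of $f_i$ at $x^\dagger$ with $\|s_i\|_*\le L$. Write $\bar s$ for the mean of the components of $\mathbf s$, and let
$$\mathcal S=\{\mathbf s\in\mathcal K:\ \langle\bar s,x-x^\dagger\rangle\ge0\text{ for all }x\in\mathcal X\}.$$
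Both sets are compact and convex.

Put $\mathbf g_k=(g_{1,k},\dots,g_{n,k})$. These vectors are bounded, so the empirical distributions of $\mathbf g_1,\dots,\mathbf g_t$ form a weakly relatively compact sequence. Let $\nu$ be any of its cluster points.

For $x\in\mathcal X$, the subgradient inequality at $x_{i,k}$ gives
$$\big(f_i(x^\dagger)+\langle g_{i,k},x-x^\dagger\rangle-f_i(x)\big)_+\le ne_k.$$
The averages of $e_k$ tend to zero by (12), so $\nu$ is supported in $\mathcal K$. Next, $\ell_k(x)\le f^*+\langle g_k,x-x^\dagger\rangle$, so (11) gives $\langle z_t,x-x^\dagger\rangle\ge-3(\gamma d(x)+c_0)\sqrt t$. Dividing by $t$ shows that the mean of $\nu$ lies in $\mathcal S$. In particular, $\mathcal S$ is nonempty.

We use the following facts about faces [19, Section 18]. The faces of a compact convex set are closed, and their relative interiors partition the set. A convex subset whose relative interior meets a face is contained in that face.

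Choose $\mathbf s^\circ$ in the relative interior of $\mathcal S$. Let $\mathcal F$ be the face of $\mathcal K$ that has $\mathbf s^\circ$ in its relative interior. Then $\mathcal S\subseteq\mathcal F$. By proper separation, the mean of $\nu$ lies in the relative interior of the convex hull of its support. Since this mean belongs to $\mathcal F$, the measure $\nu$ is supported in $\mathcal F$.

This holds for every cluster point $\nu$, so the average distance from $\mathbf g_1,\dots,\mathbf g_t$ to $\mathcal F$ tends to zero. Let $(s_{1,t},\dots,s_{n,t})$ be a point of $\mathcal F$ nearest to $\mathbf g_t$, and put $\mathcal W=\operatorname{span}\{\bar s:\mathbf s\in\mathcal F\}$. Properties 1 and 2 follow.

For $\mathbf s\in\mathcal F$, there is $\epsilon>0$ with $\mathbf s^\circ\pm\epsilon(\mathbf s-\mathbf s^\circ)\in\mathcal F$. Hence, for $x\in\mathcal X$,
$$f(x)-f^*\ge\langle\bar s^\circ,x-x^\dagger\rangle+\epsilon\,|\langle\bar s-\bar s^\circ,x-x^\dagger\rangle|.$$
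Both terms on the right are nonnegative. This proves property 3 for $w=\bar s$, and hence for all $w\in\mathcal W$. ∎

Let $\mathcal Y=\mathcal X\cap(x^\dagger+\mathcal W^\perp)$ and $\tilde y_t=y_t^{\mathcal Y}$.

**Lemma 6.** *We have $\|y_t-\tilde y_t\|=O(1/\sqrt t)$.*

*Proof.* Let $w_1,\dots,w_r$ be a basis of $\mathcal W$, and put $N(v)=\sum_j|\langle w_j,v\rangle|$. Prescribing a weak sign of $\langle a,v\rangle$ for each $a\in\mathcal A\cup\{w_1,\dots,w_r\}$ gives finitely many polyhedral cones that cover $\mathbb R^m$. On each cone, $N$ is linear and any two vectors are conformal. Fix a finite generating set for each cone. Let $C_{\mathcal W}$ bound $\|v\|/N(v)$ over all generators with $N(v)>0$.

Expand $y_t-\tilde y_t$ in the generators of a cone that contains it. Let $u$ collect the terms with $N=0$, and let $v$ collect the others. Then $u$ and $v$ are conformal, $u\in\mathcal W^\perp$, and
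$$\|v\|\le C_{\mathcal W}N(y_t-\tilde y_t)=C_{\mathcal W}N(y_t-x^\dagger).$$
For $G=\langle z_{t-1},\cdot\rangle+\gamma_{t-1}d$, inequality (3) gives
$$G(\tilde y_t+u)+G(\tilde y_t+v)\le G(\tilde y_t)+G(y_t).$$
Since $\tilde y_t$ minimizes $G$ on $x^\dagger+\mathcal W^\perp$, it follows that $G(\tilde y_t+v)\le G(y_t)$. The minimizer of $G$ is unique, so $y_t=\tilde y_t+v$. Finally, Lemma 5 and Theorem 1 give $N(y_t-x^\dagger)=O(1/\sqrt t)$. ∎

We can now prove the main result.

**Theorem 2.** *Suppose that Assumptions 1, 3 and 4 and condition (8) hold. Then, for every $\gamma>0$ and every agent $i$,*
$$\lim_{t\to\infty}x_{i,t}=\lim_{t\to\infty}y_t=x^\dagger,\qquad\sum_{k=1}^te_k=o(\sqrt t).\tag{14}$$
*In particular, this holds for Algorithm 1 under Assumptions 1–4.*

*Proof.* Since $s_{i,t}$ is a subgradient at $x^\dagger$, we have $f_i(x_{i,t})-f_i(x^\dagger)\ge\langle s_{i,t},x_{i,t}-x^\dagger\rangle$. Therefore
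$$e_t\le\frac1n\sum_i\langle g_{i,t}-s_{i,t},x_{i,t}-x^\dagger\rangle\le\langle g_t-s_t,\tilde y_t-x^\dagger\rangle+\delta_t\max_i\|x_{i,t}-\tilde y_t\|.$$
Here $\langle s_t,\tilde y_t-x^\dagger\rangle=0$, and the maximum is $O(1/\sqrt t)$ by (8) and Lemma 6.

Apply Lemma 3 on $\mathcal Y$ with $x=x^\dagger$ and $s=s_t$, and use $\|g_t-s_t\|_*^2\le2L\delta_t$. For some constant $C'$,
$$V^{\mathcal Y}_t(x^\dagger)-V^{\mathcal Y}_{t-1}(x^\dagger)+e_t\le(\gamma_t-\gamma_{t-1})\big(d(x^\dagger)-d(\tilde y_{t+1})\big)_++\frac{C'\delta_t}{\sqrt t}.\tag{15}$$

We show that both terms on the right have partial sums $o(\sqrt t)$. The sequence $\tilde y_t$ is bounded, and $f(\tilde y_t)\to f^*$ by Theorem 1 and Lemma 6. All its cluster points therefore lie in $\mathcal X^*$, where $d\ge d(x^\dagger)$. So the positive part in (15) tends to zero, and the first term sums to $o(\gamma_t)$.

For the second term and any $\epsilon\in(0,1)$,
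$$\sum_{k\le t}\frac{\delta_k}{\sqrt k}\le4L\sqrt{\epsilon t}+\frac1{\sqrt{\epsilon t}}\sum_{k\le t}\delta_k=4L\sqrt{\epsilon t}+o(\sqrt t).$$
As $\epsilon$ is arbitrary, this sum is also $o(\sqrt t)$. Summing (15) and using (9), we obtain
$$\frac{\gamma\sqrt t}{2}\|\tilde y_{t+1}-x^\dagger\|^2+\sum_{k=1}^te_k=o(\sqrt t).$$
Both terms on the left are nonnegative. Lemma 6 and (8) complete the proof. ∎

**Remark 2.** With the Euclidean prox-function, the limit is the solution of least norm. With the entropy on the simplex, Algorithm 1 is the exponential weights method with learning rate $1/(\gamma\sqrt t)$, and the limit is the solution of maximum entropy.

The projected iteration (6) does not need Assumption 4.

**Corollary 1.** *Let $\mathcal X$ be any closed convex set containing $0$, and let Assumptions 1 and 2 hold for the Euclidean norm. The test points of (6) converge to the solution of least norm, and $f(x_{i,t})-f^*=O(1/\sqrt t)$.*

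*Proof.* Extend $f_i$ to $\mathbb R^m$ by $\tilde f_i(x)=\inf_{x'\in\mathcal X}\{f_i(x')+L\|x-x'\|_2\}$. This extension is convex and $L$-Lipschitz, and $g_{i,t}$ remains a subgradient at $x_{i,t}$.

Let $b_{i,t}$ be the argument of the projection in (6), and put $\nu_{i,t}=\gamma_t(b_{i,t}-x_{i,t+1})$. This vector is normal to $\mathcal X$ at $x_{i,t+1}$. Since $b_{i,t}+g_{i,t}/\gamma_t\in\mathcal X$, we have $\|\nu_{i,t}\|_2\le L$. Hence $\nu_{i,t}$ is a subgradient of $2L\operatorname{dist}(\cdot,\mathcal X)$ at $x_{i,t+1}$. The vectors $z_{i,t}=-\gamma_tx_{i,t+1}$ satisfy
$$z_{i,t}=\sum_jp_{ij}z_{j,t-1}+g_{i,t}+\nu_{i,t}.$$
Let $z_t$ be their mean and put $y_{t+1}=-z_t/\gamma_t$. The proof of Lemma 2 gives $\|x_{i,t}-y_t\|_2=O(1/\sqrt t)$. Also $\|y_{t+1}-y_t\|_2=O(1/\sqrt t)$, since $z_t$ has increments of norm at most $2L$.

Thus (7) and (8) hold on $\mathbb R^m$, with $d=\frac12\|\cdot\|_2^2$, for $2n$ functions. These are the $2\tilde f_i$, queried at $x_{i,t}$, and $n$ copies of $4L\operatorname{dist}(\cdot,\mathcal X)$, queried at $x_{i,t+1}$. Their average equals $f$ on $\mathcal X$ and is at least $f^*+L\operatorname{dist}(\cdot,\mathcal X)$ everywhere. Its solution set is therefore $\mathcal X^*$, and Theorems 1 and 2 apply. ∎

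### 4.4 Divergence under double averaging

The averaging step (5) gives the test point inertia. We use a kink to build up an oscillation in one coordinate, and then transfer its speed to a coordinate that runs along the solution set.

**Theorem 3.** *For every $\gamma>0$ there is a convex Lipschitz function $f$ on $\mathbb R^3$ that attains its minimum and has the following property. Run ${\rm DSA_2}$ on any network with $f_1=\dots=f_n=f$, $\mathcal X=\mathbb R^3$, $d=\frac12\|\cdot\|_2^2$ and $x_{i,1}=0$. Then $f$ is differentiable at every test point, and the test points do not converge.*

*Proof.* Identical agents with identical subgradients follow the trajectory of a single agent, so let $n=1$. By scaling $f$, we may take $\gamma=1$. Steps 1–4 construct a nonconvergent run in the plane by choosing subgradients at kinks. Step 5 removes these choices.

Let $a=1/10$, let $K$ be large, and define
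$$f_0(w,u)=\max\{|w|,\ a-u,\ K(a/2-u)\}.$$
Write $x_t=(w_t,u_t)$ and $z_t=(\chi_t,-\zeta_t)$. In the variables $W_t=tw_t$ and $U_t=t(u_t-a)$, iteration (5) becomes
$$W_{t+1}=W_t-\frac{\chi_t}{\sqrt t},\qquad U_{t+1}=U_t+\frac{\zeta_t}{\sqrt t}-a.\tag{16}$$
When $u_t>a/2$, the admissible subgradients $g_t$ are those of $\Phi(W,U)=\max\{|W|,-U\}$ at $(W_t,U_t)$. In particular, suppose $U_t>0$. Then $\zeta_t=\zeta_{t-1}$. Moreover, $\chi_t-\chi_{t-1}$ equals the sign of $W_t$ if $W_t\ne0$, and may be any number in $[-1,1]$ if $W_t=0$.

*Step 1: controlling $W$ while $U>0$.* Suppose $W_b=0$, and take an integer $1\le N\le\sqrt b$ and a sign $\sigma$. Let $c$ be the mean of $j=0,\dots,N-1$ with weights $(b+j)^{-1/2}$. The ratio of the extreme weights is at most $1+N/(2b)$, and $\sum_j|j-\frac{N-1}2|\le N^2/4$. Hence
$$\Big|c-\frac{N-1}2\Big|\le\frac{N^2}{16b}\le\frac1{16}.$$
An *arc* of length $N$ and sign $\sigma$ is the choice $\chi_{b+j}=\sigma(j-c)$ for $0\le j<N$. By (16), it gives $\sigma W_{b+j}>0$ for $0<j<N$, and $W_{b+N}=0$. It is therefore admissible whenever $|\chi_b-\chi_{b-1}|\le1$.

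Up to errors of $1/16$, an arc starts with $\chi=-\sigma(N-1)/2$ and ends with $\chi=\sigma(N-1)/2$. So arcs of alternating signs can be joined whenever consecutive lengths differ by at most one. An arc of length one has $W=\chi=0$. We call this state *rest*, and it can be kept indefinitely. This provides two operations.

- *Stopping.* From $W_b=0$, put $N=\lfloor2|\chi_{b-1}|\rfloor+1$. Arcs of lengths $N,N-1,\dots,1$ lead to rest.
- *Starting.* From rest, arcs of lengths $1,\dots,N$ can be timed to end at a prescribed time $b$, with $W_b=0$ and $\chi_{b-1}=-N/2+O(1)$.

Each operation takes $N(N+1)/2$ steps. It is allowed if $N$ is at most the square root of the time at which it begins.

*Step 2: a flight along the solution set.* Let $T>0$ and $r\in[1/4,1]$. We say that a *flight* with parameters $(T,r)$ begins at time $t_0\ge2$ if
$$\sqrt{t_0}=(1-r)\sqrt T,\quad\zeta_{t_0-1}=a\sqrt T,\quad0<U_{t_0}\le\sqrt T,\quad W_{t_0}=0,\quad|\chi_{t_0-1}|\le a\sqrt{t_0}.\tag{17}$$
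The first subgradient is $g_1=(0,-K)$, so a flight with $\sqrt T=K/a$ begins at $t_0=2$. We show that every flight with $T$ large enough can be followed by another one. Below, $o(\cdot)$ and $O(\cdot)$ refer to $T\to\infty$ and are uniform in all other data.

While $U_t>0$, (16) gives
$$U_t=a\big(r^2T-(\sqrt t-\sqrt T)^2\big)+O(\sqrt T).$$
The sequence $U_t$ increases until time $T$ and then decreases by at most $a$ per step. In particular,
$$u_{\lceil T\rceil}-a=ar^2+o(1)\ge a/20.\tag{18}$$

Put $\mu=ar/(2+2r)\in[a/10,a/4]$. Let $b$ be the first time after $T$ with $U_b\le\frac52\mu^2\sqrt b$. Then $U_t>0$ on $[t_0,b]$, and
$$\sqrt b=(1+r+o(1))\sqrt T,\qquad U_b=\big(\tfrac52+o(1)\big)\mu^2\sqrt b,\qquad U_b-U_{b-1}=-2\mu+o(1).\tag{19}$$

Apply the stopping operation at $t_0$. Here $N\le2a\sqrt{t_0}+1\le\sqrt{t_0}$ and $t_0\le9T/16$, so rest is reached before time $T$. Then apply the starting operation with $N=\lfloor8\mu\sqrt b\rfloor\le\sqrt b/5$, timed to end at $b$. It takes at most $0.03b$ steps, so it begins after $T$ and is allowed. We obtain
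$$W_b=0,\qquad W_b-W_{b-1}=4\mu+o(1).\tag{20}$$

*Step 3: the collision.* Rescale time by $\tau=(t-b)/(\mu\sqrt b)$. Divide the positions $(W_t,U_t)$ by $\mu^2\sqrt b$, and divide their increments by $\mu$ to obtain velocities. Consider any admissible continuation for $0\le\tau\le30$.

On this interval, $z_t$ and $U_t$ are $O(\sqrt b)$, so $u_t>a/2$. By (16), consecutive increments of $(W_t,U_t)$ differ by $-g_t/\sqrt t+O(1/b)$. The rescaled acceleration is therefore $-g_t+o(1)$.

By the Arzelà–Ascoli theorem, any sequence of such continuations with $T\to\infty$ has a subsequence whose interpolated positions and velocities converge uniformly. The limit $q$ is continuously differentiable, and $q''=-\nabla\Phi(q)$ in each open region where $\Phi$ is linear. By (19) and (20), $q(0)=(0,\frac52)$ and $q'(0)=(4,-2)$. Integration gives
$$q(\tau)=\begin{cases}\big(4\tau-\frac{\tau^2}2,\ \frac52-2\tau\big),&0\le\tau\le5,\\[2pt]\big(\frac{25}2-\tau,\ \frac{(\tau-7)^2-19}2\big),&5\le\tau\le11,\\[2pt]\big(2-\frac{(\tau-10)^2}2,\ 4\tau-\frac{91}2\big),&11\le\tau\le12.\end{cases}$$
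After $\tau=12$, the second coordinate remains $4\tau-\frac{91}2>0$. The first coordinate oscillates with speed at most $2$ and changes sign at $\tau=12,16,20,\dots$.

Every boundary between regions is met transversally, so the limit is unique. Thus all admissible continuations converge to $q$, uniformly in position and velocity. In particular, the collision doubles the speed of $U$.

*Step 4: regaining control of $W$.* Let $I$ be the set of times with $14\le\tau\le30$. For large $T$, every admissible continuation has $U_t>0$ on $I$. We claim that some continuation has $W_t=0$ at a time in $I$.

The set $\Gamma$ of admissible sequences $(g_b,\dots,g_{\max I})$ is compact and connected. Compactness holds because the graph of $\partial\Phi$ is closed. Connectedness follows by induction on the length. Deleting the last entry is a continuous surjection with convex fibers, so a partition into two nonempty compact sets would induce such a partition of the shorter sequences.

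Suppose the claim is false. For each $t\in I$, the continuous function $W_t$ then has constant sign on $\Gamma$. Take two continuations, with $g_b=(0,0)$ and $g_b'=(\frac12,0)$, that afterwards use only the subgradients $(\pm1,0)$ and $(0,-1)$. Then $\chi_t-\chi_t'\in\frac12+\mathbb Z$. This difference is constant on $I$, because the signs of $W_t$ and $W_t'$ agree there.

Let $t_1$ and $t_2$ be times of sign changes with $\tau=16+o(1)$ and $\tau=28+o(1)$. At each of them, $W_t$ and $W_t'$ have the same sign and are no larger in absolute value than one step. Hence $|W_t-W_t'|\le(2+o(1))\mu$ at both times. However, (16) shows that between these times $W_t-W_t'$ changes by at least
$$\frac12\sum_{t=t_1}^{t_2-1}\frac1{\sqrt t}=(6+o(1))\mu.$$
This contradiction proves the claim.

Follow such a continuation up to a time $t_0'\in I$ with $W_{t_0'}=0$. By Step 3,
$$\zeta_{t_0'-1}=(a+4\mu+o(1))\sqrt b,\qquad0<U_{t_0'}\le75\mu^2\sqrt b,\qquad|\chi_{t_0'-1}|\le(2+o(1))\mu\sqrt b.$$
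Since $\mu\le a/4$ and $t_0'=(1+o(1))b$, condition (17) holds at $t_0'$ with
$$\sqrt{T'}=(1+3r+o(1))\sqrt T,\qquad r'=\frac{2r}{1+3r}+o(1).$$
The fraction lies in $[2/7,1/2]$. Hence $r'\in[1/4,1]$ and $T'>2T$ for large $T$.

For large $K$, the construction therefore continues forever. By (18), $u_t\ge a+a/20$ infinitely often. By (19), $u_b\to a$ along the collision times. So $u_t$ does not converge.

*Step 5: removing the choices.* Add a coordinate $v$, and put
$$F(w,u,v)=f_0(w,u)+\phi(v),\qquad\phi(v)=\sqrt{1+(v-\beta)^2}.$$
The run above extends to $F$, because the new coordinate evolves independently of the others.

Each $v_t$ is a real analytic function of $\beta$. As $\beta\to\infty$, it tends to $\frac1t\sum_{j<t}\sqrt j$, and these limits are distinct. Hence none of the functions $v_t-v_s$ with $s\ne t$, and none of the functions $v_t-\beta$, vanishes identically. Choose $\beta$ outside their countably many zeros. Since $\phi(v_t)\to1$ by [1, Theorem 1], we have $v_t\to\beta$. Consequently, $\inf_{s\ne t}|v_s-v_t|>0$ for each $t$.

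Let $\ell_s$ be the linear model of $F$ used at time $s$. The function $\phi$ is strongly convex on bounded intervals, so
$$\inf_{s\ne t}\big(F(x_t)-\ell_s(x_t)\big)>0\quad\text{for each } t.$$
Also $\ell_t(x_t)=F(x_t)>1=\min F$. Define $f=\max\{1,\sup_s\ell_s\}$. This function is convex and Lipschitz, and it attains its minimum because $1\le f\le F$. The slopes of the $\ell_s$ are bounded, so $f$ coincides with $\ell_t$ near $x_t$. The run on $f$ is therefore unique, and it is the nonconvergent run just constructed. ∎

**Remark 3.** By Theorem 2, Algorithm 1 converges on this same function with the same weights. The loss of convergence is caused by the averaging step alone.

## 5 Extension to Constraint-Coupled Distributed Optimization

We now consider
$$\min_{x_i\in\mathcal X_i}\ \sum_{i=1}^nf_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^nh_i(x_i)\le0.\tag{21}$$
The sets $\mathcal X_i$ are compact and convex. The functions $f_i$ and the $m$ components of each $h_i$ are continuous and convex. Let $F^*$ be the optimal value, and define
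$$\psi_i(\lambda)=\max_{x_i\in\mathcal X_i}\{-f_i(x_i)-\langle\lambda,h_i(x_i)\rangle\}.\tag{22}$$
We assume that a Lagrange multiplier exists, that is, some $\lambda\ge0$ satisfies $\sum_i\psi_i(\lambda)=-F^*$. Slater's condition is sufficient. Let $\lambda^\dagger$ be the multiplier of least Euclidean norm.

**Algorithm 2** (dual decomposition by dual averaging). Set $z_{i,0}=\lambda_{i,1}=0$. For $t\ge1$, agent $i$ chooses a maximizer $x_{i,t}$ in (22) at $\lambda=\lambda_{i,t}$ and computes
$$z_{i,t}=\sum_jp_{ij}z_{j,t-1}-h_i(x_{i,t}),\qquad\lambda_{i,t+1}=\frac{(-z_{i,t})_+}{\gamma\sqrt t},\qquad\bar x_{i,t}=\frac1t\sum_{k=1}^tx_{i,k}.$$

**Theorem 4.** *Under Assumption 2, Algorithm 2 satisfies $\lambda_{i,t}\to\lambda^\dagger$ for every $i$, with dual objective error $O(1/\sqrt t)$. Moreover,*
$$\sqrt t\,\Big(\sum_ih_i(\bar x_{i,t})\Big)_+\to n\gamma\lambda^\dagger,\qquad\sqrt t\,\Big(\sum_if_i(\bar x_{i,t})-F^*\Big)\to-n\gamma\|\lambda^\dagger\|_2^2.$$

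*Proof.* The vectors $-h_i(x_{i,t})$ are bounded subgradients of the Lipschitz functions $\psi_i$. So Algorithm 2 is Algorithm 1 for the $\psi_i$ on the nonnegative orthant, with $d=\frac12\|\cdot\|_2^2$. The statements on the prices follow from Lemma 1 and Theorems 1 and 2.

Define
$$F_t=\frac1t\sum_{k\le t}\sum_if_i(x_{i,k}),\qquad H_t=\frac1t\sum_{k\le t}\sum_ih_i(x_{i,k}).$$
Then $y_{t+1}=\sqrt t\,(H_t)_+/(n\gamma)$. The linear model of $\psi_i$ at time $k$ is $-f_i(x_{i,k})-\langle\lambda,h_i(x_{i,k})\rangle$. The two parts of (14) therefore give
$$\sqrt t\,(H_t)_+\to n\gamma\lambda^\dagger,\qquad F_t+\langle\lambda^\dagger,H_t\rangle-F^*=\frac nt\sum_{k\le t}e_k=o(1/\sqrt t).\tag{23}$$

Let $\bar F_t=\sum_if_i(\bar x_{i,t})$ and $\bar H_t=\sum_ih_i(\bar x_{i,t})$. Convexity gives $\bar F_t\le F_t$ and $\bar H_t\le H_t$, while (22) gives $\bar F_t+\langle\lambda^\dagger,\bar H_t\rangle\ge F^*$. Hence
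$$(F_t-\bar F_t)+\sum_j\lambda^\dagger(j)\big(H_t(j)-\bar H_t(j)\big)=o(1/\sqrt t).$$
All terms are nonnegative, so each is $o(1/\sqrt t)$.

If $\lambda^\dagger(j)>0$, it follows that $\sqrt t\,\bar H_t(j)\to n\gamma\lambda^\dagger(j)$. If $\lambda^\dagger(j)=0$, then $\bar H_t(j)_+\le H_t(j)_+=o(1/\sqrt t)$. This proves the first limit. Finally, $\bar F_t-F^*=-\langle\lambda^\dagger,H_t\rangle+o(1/\sqrt t)$, and (23) gives the second limit. ∎

**Remark 4.** For dual decomposition by ${\rm DSA_2}$, the bounds in [1] on the norm of the violation and the absolute primal error are $O(t^{-1/4})$. For Algorithm 2, both quantities have exact order $t^{-1/2}$ on every instance with $\lambda^\dagger\ne0$. Their leading terms do not depend on the communication graph.

## 6 Examples

Two examples with a single agent show the limits of Theorem 2.

**Example 1 (the exponent $1/2$ cannot be lowered).** Let $\gamma_t=t^\theta$ with $0<\theta<1/2$, and choose $0<\epsilon<(1-2\theta)/\theta$. On $\mathcal X=[-1,1]\times[0,1]$, take $d=\frac12\|\cdot\|_2^2$ and
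$$f(w,u)=|w|+\frac{|w|^{1+\epsilon}}{(1+u)^\epsilon}.$$
The second term is a perspective function, so $f$ is convex. Here $\mathcal X^*=\{0\}\times[0,1]$ and $x^\dagger=0$.

Use the subgradient $(1,0)$ when $w=0$. Then $|g_t(1)|\ge1$ for all $t$, so $|z_t(1)|\ge\frac12$ for at least one of any two consecutive times. At those times $|w_{t+1}|\ge t^{-\theta}/2$. Since $g_t(2)\le-\epsilon(|w_t|/2)^{1+\epsilon}$, we obtain $-z_t(2)\ge c\,t^{1-\theta(1+\epsilon)}$ for some $c>0$ and all large $t$. This eventually exceeds $\gamma_t$, so $u_t=1$ from some time on. The method is driven to the end of the solution set farthest from $x^\dagger$.

**Example 2 (finite dimension is needed).** On the Hilbert space $l_2$, take $d=\frac12\|\cdot\|_2^2$ and $f(x)=\sup_jx(j)$. This function is convex and $1$-Lipschitz, with $x^\dagger=0$. Let $b_1,b_2,\dots$ be the coordinate vectors. By induction, $g_t=b_t$ is a valid subgradient, and
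$$x_{t+1}=-\frac{b_1+\dots+b_t}{\gamma\sqrt t}.$$
These points have norm $1/\gamma$ and tend weakly to zero. They do not converge in norm.

## 7 Conclusion

We have shown that, in finite dimension, dual averaging with weights $\gamma\sqrt t$ produces a convergent sequence of test points in both senses. The objective error is $O(1/\sqrt t)$, and the points converge to the solution that minimizes the prox-function. Double averaging gives a dimension-free bound on the objective error but can lose point convergence. For coupled constraints, the same analysis gives convergent prices and the exact leading terms of the primal errors.

The results concern exact subgradients and give no rate for the distance to the limit. Nonpolyhedral sets are covered by iteration (6), but we do not know whether Algorithm 1 itself always converges without Assumption 4. The best dependence on the dimension in Theorem 1 also remains open.
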